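\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\renewcommand{\P}{\mathcal{P}}

\begin{document}
\title{Convergence of the Social-Gradient Method:\\
A Proof from One-Step Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The social-gradient method of Vasileiou, Zhang, and Zhang updates incentives
along the gradient of a social cost, evaluated at the current play of
learning agents, and discards updates that leave a prescribed nonconvex set.
Their main theorem states that play and incentives converge to the socially
optimal pair. Its proof differentiates the equilibrium response and relies on
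the theory of asymptotic pseudotrajectories. In this paper, we give a short,
self-contained proof under the same assumptions. We show that each timescale
obeys the scalar recursion $u_{k+1}\le(1-\alpha_k)u_k+o(\alpha_k)$. For the
planner, the recursion comes from comparing two variational inequalities, and
it shows in one line that only finitely many updates are discarded. For the
agents, it comes from an explicit Lyapunov function of Yoshizawa type. The
argument also yields an exponential rate for the continuous-time flow, and it
applies to games whose pseudo-gradient is not differentiable.
\end{abstract}

\section{Introduction}

Incentive design asks how a planner should set prices so that selfish agents
settle on a socially desirable action. When the agents' costs are private,
the planner cannot compute how their equilibrium varies with the prices, and
must adapt to observed play. Externality-based rules for doing so are studied
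in~\cite{maheshwari,li}. Vasileiou, Zhang, and Zhang~\cite{vzz} propose a
rule that moves the incentive along the gradient of the social cost. Their
main result~\cite[Theorem~2]{vzz} is that, in strongly monotone games, this
rule reaches the social optimum against every Lipschitz learning rule that is
uniformly asymptotically stable.

Two features make that result delicate. The agents may learn arbitrarily
slowly, and the planner rejects any update that leaves a possibly nonconvex
set, so the incentive could conceivably stall. The proof in~\cite{vzz}, which
is the only one we know of, shows that the equilibrium response is a
diffeomorphism and estimates its Jacobian. It then excludes stalling by
contradiction, with separate interior and boundary cases. Following the ODE
method~\cite{borkar}, it interpolates the iterates on each timescale, and it
concludes with the theorem that limit sets of asymptotic pseudotrajectories
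are internally chain transitive. Direct Lyapunov analyses of two-timescale
iterations are available~\cite{doan,vidyasagar}, but they assume
exponentially stable subsystems and have no rejection step.

This paper replaces the above steps with two one-step inequalities of the
same form. First, we prove that a trial update contracts the excess social
cost, up to a negligible error, whether or not the update is accepted. This
gives both eventual acceptance and convergence. Second, we prove a similar
contraction for a function that controls the agents' tracking error. No
derivative of the response, interpolated trajectory, or limit set appears.
Beyond calculus, we use only the unique solvability of strongly monotone
variational inequalities and of Lipschitz differential equations, and
Gr\"onwall's inequality.

The ingredients have precedents. The excess social cost is the Lyapunov
function of~\cite{vzz}, where its decrease under a trial step is obtained
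from a Taylor expansion in the boundary case of Lemma~4. Comparing two
variational inequalities is a standard device of sensitivity
analysis~\cite{dafermos,fp}, and monotonicity of the response is used for a
different price rule in~\cite{li}. Our function for the agents is one term of
Yoshizawa's converse Lyapunov construction~\cite{yoshizawa} (see the
survey~\cite{kellett}). Parameter-dependent Lyapunov functions for a fast
subsystem go back at least to Hoppensteadt~\cite{hoppensteadt}, and the
scalar recursion is classical~\cite[Sec.~2.2]{polyak}.

\textbf{Notation.}
The Euclidean norm and its operator norm are both written $\|\cdot\|$, the
Jacobian of $F$ is $\D F$, and $[s]_+=\max\{s,0\}$. A continuous
$\phi:[0,\infty)^2\to[0,\infty)$ is of class $\mathcal{KL}$ if each
$\phi(\cdot,t)$ increases from zero and each $\phi(r,\cdot)$ decreases to
zero. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$.

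\section{Problem Formulation}

We keep the model of~\cite{vzz} and its numbering of assumptions and
theorems. The joint action $x$ of $n$ agents ranges over a product
$\X\subset\R^n$ of compact intervals. Under an incentive $p\in\R^n$, agent
$i$ pays $\ell_i(x)+p_ix_i$, where $\ell_i\in C^2$. Put
$G_0=(\partial\ell_i/\partial x_i)_{i=1}^n$. The \emph{response} to $p$ is
the equilibrium $x^*(p)\in\X$ determined by
\begin{equation}\label{eq:vi}
 \big(G_0(x^*(p))+p\big)^\top(x-x^*(p))\ge0,\quad\forall x\in\X.
\end{equation}
The planner wants this response to minimize a social cost $\Phi:\X\to\R$.

\begin{assumption}\label{ass:game}
The Jacobian $\D G_0$ is Lipschitz on $\X$, and for some $m>0$ one has
$v^\top\D G_0(x)v\ge\frac m2\|v\|^2$ for all $x\in\X$ and $v\in\R^n$.
\end{assumption}

Let $L=\max_\X\|\D G_0\|$. Integrating $\D G_0$ along the segment between
$x,y\in\X$ gives
\begin{equation}\label{eq:mono}
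\begin{aligned}
 (G_0(x)-G_0(y))^\top(x-y)&\ge\tfrac m2\|x-y\|^2,\\
 \|G_0(x)-G_0(y)\|&\le L\|x-y\|.
\end{aligned}
\end{equation}
A variational inequality with a continuous, strongly monotone operator on a
nonempty closed convex set has exactly one
solution~\cite[Theorem~2.3.3]{fp}. Thus $x^*$ is well defined on all of
$\R^n$.

\begin{assumption}\label{ass:cost}
The function $\Phi$ has a Lipschitz gradient, its minimizer $x^\dagger$ lies
in $\interior\X$, and for some $\mu_\Phi>0$ and all $x,y\in\X$,
\begin{equation}\label{eq:convex}
 \Phi(x)\ge\Phi(y)+\nabla\Phi(y)^\top(x-y)+\tfrac{\mu_\Phi}{2}\|x-y\|^2.
\end{equation}
\end{assumption}

The optimal incentive is $p^\dagger=-G_0(x^\dagger)$, for which
$x^*(p^\dagger)=x^\dagger$ by~\eqref{eq:vi}. Define the excess social cost,
for every $p\in\R^n$, by
\[
 V(p)=\Phi(x^*(p))-\Phi(x^\dagger)\ge0.
\]
As in~\cite{vzz}, let $c^*=\min_{\partial\X}\Phi-\Phi(x^\dagger)>0$, and for
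$c\ge0$ let
\[
 \P=-G_0(\interior\X),\qquad \P_c=\{p\in\P:V(p)\le c\}.
\]
The next lemma collects all that we need about the response.

\begin{lemma}\label{lem:response}
Let Assumptions~\ref{ass:game} and~\ref{ass:cost} hold. For $p,q\in\R^n$,
write $d=x^*(q)-x^*(p)$. Then:
\begin{enumerate}
\item[(i)] $(q-p)^\top d\le-\frac m2\|d\|^2$, and $x^*$ and $V$ are Lipschitz
on $\R^n$;
\item[(ii)] $\P_c=\{p\in\R^n:V(p)\le c\}$ whenever $c<c^*$;
\item[(iii)] if $V(p),V(q)<c^*$, then $\|q-p\|\le L\|d\|$;
\item[(iv)] if $V(p)<c^*$, then
$\|p-p^\dagger\|^2\le\frac{2L^2}{\mu_\Phi}V(p)$.
\end{enumerate}
\end{lemma}

Its proof takes a few lines and appears in the Appendix. By (ii), membership
in $\P_c$ can be checked through the scalar $V(p)$, so the shape of $\P_c$
will play no role.

\section{One-Step Descent along the Social Gradient}

This section proves the planner's inequality and applies it to the
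continuous-time flow. The inequality allows a vanishing error in the gradient
and does not presume that the new incentive lies in $\P_c$. Set
$\lambda=m\mu_\Phi/L^2$.

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{ass:game} and~\ref{ass:cost} hold, and let $c<c^*$. If
$p_k\in\P_c$, $0<\beta_k\to0$, and $g_k-\nabla\Phi(x^*(p_k))\to0$, then
\begin{equation}\label{eq:descent}
 V(p_k+\beta_kg_k)\le(1-\lambda\beta_k)V(p_k)+o(\beta_k).
\end{equation}
\end{lemma}
\begin{proof}
Write $q_k=p_k+\beta_kg_k$, $y_k=x^*(p_k)$, and $d_k=x^*(q_k)-y_k$. The $g_k$
are bounded, so Lemma~\ref{lem:response}(i) gives $d_k=O(\beta_k)$ and
$V(q_k)\le c+O(\beta_k)<c^*$ for large $k$. For such $k$, parts (i) and (iii)
of that lemma give
\[
 g_k^\top d_k\le-\frac{m}{2\beta_k}\|d_k\|^2
 \le-\frac{m\beta_k}{2L^2}\|g_k\|^2.
\]
Since $\nabla\Phi$ is uniformly continuous, $\nabla\Phi(y_k+d_k)-g_k\to0$.
Convexity of $\Phi$ therefore yields
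\begin{align*}
 V(q_k)-V(p_k)&\le\nabla\Phi(y_k+d_k)^\top d_k
 =g_k^\top d_k+o(\beta_k)\\
 &\le-\frac{m\beta_k}{2L^2}\|\nabla\Phi(y_k)\|^2+o(\beta_k).
\end{align*}
Finally, take $x=x^\dagger$ and $y=y_k$ in~\eqref{eq:convex} and complete the
square. This gives $\|\nabla\Phi(y_k)\|^2\ge2\mu_\Phi V(p_k)$, and hence
\eqref{eq:descent}.
\end{proof}

A planner who observes the response exactly can run the social-gradient flow
\begin{equation}\label{eq:flow}
 \dot p=\nabla\Phi(x^*(p)).
\end{equation}
Lemma~\ref{lem:descent} recovers \cite[Theorem~1]{vzz} with an explicit rate.
This result is not used in Section~\ref{sec:two}.

\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{ass:game} and~\ref{ass:cost} hold, and let $0\le c<c^*$.
Then $\P_c$ is compact, and every solution of~\eqref{eq:flow} that starts in
$\P_c$ stays there and satisfies
\begin{equation}\label{eq:rate}
 \|p(t)-p^\dagger\|^2\le\frac{2L^2}{\mu_\Phi}e^{-\lambda t}V(p(0)).
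\end{equation}
In particular, $p^\dagger$ is asymptotically stable and is the only
equilibrium in $\P_c$.
\end{theorem}
\begin{proof}
The set $\P_c$ is closed by Lemma~\ref{lem:response}(i)--(ii) and lies in the
compact set $-G_0(\X)$. The field in~\eqref{eq:flow} is bounded and Lipschitz
on $\R^n$, so $p(t)$ exists for all $t\ge0$ and $v(t)=V(p(t))$ is Lipschitz.

Suppose that $\dot v(t)$ exists and $v(t)<c^*$. Apply Lemma~\ref{lem:descent}
at the level $v(t)$, with $p_k=p(t)$, $\beta_k=1/k$, and
$g_k=k(p(t+1/k)-p(t))$. It gives $\dot v(t)\le-\lambda v(t)$. Thus
$e^{\lambda t}v(t)$ is nonincreasing until $v$ first reaches $c^*$, which
therefore never happens. Lemma~\ref{lem:response}(ii) and (iv) now give
invariance and~\eqref{eq:rate}. The last claim follows because
$\nabla\Phi(x^\dagger)=0$ and $V$ is continuous with $V(p^\dagger)=0$.
\end{proof}

\section{Convergence with Learning Agents}\label{sec:two}

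This section treats a planner who sees only the current action $x_k$ of
agents that are still learning. Fix $0<c<c^*$, and step sizes $a_k\in(0,1]$
and $\beta_k>0$. With the trial incentive $q_k=p_k+\beta_k\nabla\Phi(x_k)$,
the iteration of~\cite{vzz} reads
\begin{equation}\label{eq:iter}
\begin{aligned}
 x_{k+1}&=x_k+a_k\big(f(x_k,p_k)-x_k\big),\\
 p_{k+1}&=\begin{cases}q_k,&q_k\in\P_c,\\ p_k,&\text{otherwise}.\end{cases}
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:learn}
The learning rule $f:\X\times\P_c\to\X$ is $L_f$-Lipschitz in $(x,p)$. For
some $\phi$ of class $\mathcal{KL}$ and all $p\in\P_c$, the solutions of
$\dot z=f(z,p)-z$ with $z(0)\in\X$ obey
\[
 \|z(t)-x^*(p)\|\le\phi\big(\|z(0)-x^*(p)\|,t\big),\quad t\ge0.
\]
\end{assumption}

\begin{assumption}\label{ass:steps}
One has $\sum_ka_k=\sum_k\beta_k=\infty$, $\sum_k(a_k^2+\beta_k^2)<\infty$,
and $\beta_k=o(a_k)$.
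\end{assumption}

Since $\X$ is convex and $a_k\le1$, iterates that start in $\X\times\P_c$
remain there. We can now state the main theorem of~\cite{vzz}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:game}--\ref{ass:steps} hold. From every
$(x_0,p_0)\in\X\times\P_c$, iteration~\eqref{eq:iter} satisfies
\[
 \|x_k-x^*(p_k)\|\to0\quad\text{and}\quad(x_k,p_k)\to(x^\dagger,p^\dagger).
\]
\end{theorem}

Two further lemmas precede the proof. Lemma~\ref{lem:scalar} solves the
scalar recursion shared by the two timescales. Lemma~\ref{lem:track} applies
it to the agents.

\begin{lemma}\label{lem:scalar}
Let $u_k\ge0$, $0<\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. If
$u_{k+1}\le(1-\alpha_k)u_k+o(\alpha_k)$, then $u_k\to0$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. For large $k$ we have $\alpha_k\le1$ and
$u_{k+1}-\varepsilon\le(1-\alpha_k)(u_k-\varepsilon)$, so
$[u_{k+1}-\varepsilon]_+\le e^{-\alpha_k}[u_k-\varepsilon]_+$. Iterating
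gives $[u_k-\varepsilon]_+\to0$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:main}, $\|x_k-x^*(p_k)\|\to0$.
\end{lemma}
\begin{proof}
Let $R$ be the diameter of $\X$, and give $\X\times\P_c$ the metric
$\|x-x'\|+\|p-p'\|$. The field $h(x,p)=f(x,p)-x$ is bounded by $R$ and is
$K$-Lipschitz, where $K=L_f+1$.

\emph{Step 1: the flow at a fixed incentive.}
Let $z_t(x,p)$ solve $\dot z=h(z,p)$ from $x$. It is unique and stays in $\X$
for all $t\ge0$. Gr\"onwall's inequality shows that $z_t$ is
$e^{Kt}$-Lipschitz in $(x,p)$. (These routine facts are checked in the
Appendix.) Since $\|z_t(x,p)-x\|\le Rt$, we also have
\begin{equation}\label{eq:euler}
 \|z_a(x,p)-x-ah(x,p)\|\le\int_0^aKRt\,dt=\tfrac12KRa^2.
\end{equation}

\emph{Step 2: a Lyapunov function.}
Fix $\varepsilon>0$ and define
\[
 W(x,p)=\sup_{t\ge0}\;e^{t}\big[\|z_t(x,p)-x^*(p)\|-\varepsilon\big]_+.
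\]
Choose $T$ with $\phi(R,T)\le\varepsilon$. By Assumption~\ref{ass:learn}, the
terms with $t\ge T$ vanish identically. By Step~1 and
Lemma~\ref{lem:response}(i), the terms with $t\le T$ share a Lipschitz
constant, and they are bounded by $e^TR$. Hence $W$ is finite and Lipschitz.
Replacing $x$ by $z_a(x,p)$ shifts time by $a$, so
\begin{equation}\label{eq:shift}
\begin{aligned}
 W(z_a(x,p),p)
 &=\sup_{t\ge a}e^{t-a}\big[\|z_t(x,p)-x^*(p)\|-\varepsilon\big]_+\\
 &\le e^{-a}W(x,p).
\end{aligned}
\end{equation}

\emph{Step 3: the recursion.}
By~\eqref{eq:euler} and the boundedness of $\nabla\Phi$, the point
$(x_{k+1},p_{k+1})$ lies within $O(a_k^2+\beta_k)=o(a_k)$ of
$(z_{a_k}(x_k,p_k),p_k)$, whether or not $q_k$ is accepted. Since $W$ is
Lipschitz, \eqref{eq:shift} gives
\[
 W(x_{k+1},p_{k+1})\le e^{-a_k}W(x_k,p_k)+o(a_k).
\]
Take $\alpha_k=1-e^{-a_k}$, so that $\alpha_k/a_k\to1$.
Lemma~\ref{lem:scalar} gives $W(x_k,p_k)\to0$. The term $t=0$ in $W$ shows
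that $\|x_k-x^*(p_k)\|\le\varepsilon+W(x_k,p_k)$, and $\varepsilon$ is
arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:track} and the uniform continuity of $\nabla\Phi$,
Lemma~\ref{lem:descent} applies with $g_k=\nabla\Phi(x_k)$:
\begin{equation}\label{eq:final}
 V(q_k)\le(1-\lambda\beta_k)V(p_k)+o(\beta_k).
\end{equation}
Because $V(p_k)\le c$ and $c>0$, for all large $k$ we get
\[
 V(q_k)\le c-\lambda c\beta_k+o(\beta_k)<c.
\]
By Lemma~\ref{lem:response}(ii), all these trials are accepted, that is,
$p_{k+1}=q_k$. Lemma~\ref{lem:scalar} then applies to~\eqref{eq:final} with
$\alpha_k=\lambda\beta_k$, and gives $V(p_k)\to0$. Thus $p_k\to p^\dagger$ by
Lemma~\ref{lem:response}(iv). Lemma~\ref{lem:track} and the continuity of
$x^*$ give $x_k\to x^*(p^\dagger)=x^\dagger$.
\end{proof}

\begin{remark*}
This proof uses less than Theorem~\ref{thm:main} assumes.
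Assumption~\ref{ass:game} enters only through~\eqref{eq:mono}, so $G_0$ need
not be differentiable. The gradient $\nabla\Phi$ need only be continuous on
$\X$. Square summability of the step sizes can be replaced by $a_k\to0$.
\end{remark*}

\section{An Analytical Example}

This section gives a simple case that has neither a differentiable response
nor exponentially stable learning. Take $\X=[-1,1]$,
$\ell_1(x)=x^2+\frac12x|x|$, and $\Phi(x)=\frac12x^2$, so that $c^*=\frac12$.
Then $G_0(x)=2x+|x|$ satisfies~\eqref{eq:mono} with $m=2$ and $L=3$. The
response equals $-p/3$ on $[-3,0]$ and $-p$ on $[0,1]$, so it has a kink at
the optimal incentive $p^\dagger=0$. Let
\[
 f(x,p)=x-\tfrac14\big(x-x^*(p)\big)^3.
\]
This Lipschitz rule takes values between $x$ and $x^*(p)$. Along its flow,
the error $\eta=z-x^*(p)$ solves $\dot\eta=-\eta^3/4$. Hence
Assumption~\ref{ass:learn} holds, with equality, for
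$\phi(r,t)=r(1+r^2t/2)^{-1/2}$. By the remark above,
iteration~\eqref{eq:iter} converges to $(0,0)$ for every $0<c<\frac12$ and
all step sizes satisfying Assumption~\ref{ass:steps}.

\section{Concluding Remarks}

We have derived the convergence of the social-gradient method from one scalar
recursion, used once for the agents and once for the planner. The main
simplification is to estimate the trial incentive rather than the accepted
one. The rejection rule is then seen to become inactive before convergence is
known, and it needs no separate analysis.

Two questions are not addressed here. First, a rate for~\eqref{eq:iter} would
require quantitative information on $\phi$, because the Lipschitz bound for
$W$ depends on $\varepsilon$. Second, as in~\cite{vzz}, the planner must be
able to test membership in $\P_c$, although the test rejects only finitely
many updates.

\begin{thebibliography}{99}
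\bibitem{maheshwari} C.~Maheshwari, K.~Kulkarni, M.~Wu, and S.~Sastry,
``Adaptive incentive design with learning agents,'' \emph{IEEE Trans. Autom.
Control}, vol.~71, no.~6, pp.~3619--3633, 2026.
\bibitem{li} J.~Li, M.~Motoki, and B.~Zhang, ``Socially optimal energy usage
via adaptive pricing,'' \emph{Electr. Power Syst. Res.}, vol.~235, 110640,
2024.
\bibitem{vzz} G.~Vasileiou, L.~Zhang, and S.~Zhang, ``Incentive design
without hypergradients: A social-gradient method,'' arXiv:2604.11346, 2026.
\bibitem{borkar} V.~S. Borkar, \emph{Stochastic Approximation: A Dynamical
Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{doan} T.~T. Doan, ``Nonlinear two-time-scale stochastic
approximation: Convergence and finite-time performance,'' arXiv:2011.01868,
2020.
\bibitem{vidyasagar} M.~Vidyasagar, ``Convergence of two time-scale
stochastic approximation: A martingale approach,'' arXiv:2603.14481, 2026.
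\bibitem{dafermos} S.~Dafermos, ``Sensitivity analysis in variational
inequalities,'' \emph{Math. Oper. Res.}, vol.~13, no.~3, pp.~421--434, 1988.
\bibitem{fp} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional
Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{yoshizawa} T.~Yoshizawa, \emph{Stability Theory by Liapunov's Second
Method}. Mathematical Society of Japan, 1966.
\bibitem{kellett} C.~M. Kellett, ``Classical converse theorems in Lyapunov's
second method,'' arXiv:1502.04809, 2015.
\bibitem{hoppensteadt} F.~C. Hoppensteadt, ``Singular perturbations on the
infinite interval,'' \emph{Trans. Amer. Math. Soc.}, vol.~123, pp.~521--535,
1966.
\bibitem{polyak} B.~T. Polyak, \emph{Introduction to Optimization}.
Optimization Software, 1987.
\end{thebibliography}

\appendices
\section{Proofs of Supporting Facts}

\subsection{Proof of Lemma~\ref{lem:response}}
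\begin{proof}
\emph{Claim (i).} Let $y=x^*(p)$ and $y'=x^*(q)$. By~\eqref{eq:vi},
$(G_0(y')+q)^\top d\le0\le(G_0(y)+p)^\top d$. Subtracting and
using~\eqref{eq:mono},
\[
 (q-p)^\top d\le-(G_0(y')-G_0(y))^\top d\le-\tfrac m2\|d\|^2.
\]
The Cauchy--Schwarz inequality gives $\|d\|\le\frac2m\|q-p\|$. Since $\Phi$
is Lipschitz on $\X$, $V$ is Lipschitz too.

\emph{Claims (ii) and (iii).} If $V(p)<c^*$, then $x^*(p)\in\interior\X$ by
the definition of $c^*$. So~\eqref{eq:vi} forces $p=-G_0(x^*(p))\in\P$, which
proves (ii). If also $V(q)<c^*$, then
$\|q-p\|=\|G_0(y')-G_0(y)\|\le L\|d\|$.

\emph{Claim (iv).} Since $\nabla\Phi(x^\dagger)=0$, \eqref{eq:convex} gives
$V(p)\ge\frac{\mu_\Phi}{2}\|x^*(p)-x^\dagger\|^2$. Now apply (iii) with
$q=p^\dagger$.
\end{proof}

\subsection{The Flow at a Fixed Incentive}
Let $\Pi$ be the Euclidean projection onto $\X$, and let
$(x,p)\in\X\times\P_c$. The equation $\dot z=f(\Pi z,p)-z$ has a globally
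Lipschitz right side, so it has a unique global solution with $z(0)=x$. This
solution satisfies
\[
 z(t)=e^{-t}x+\int_0^te^{s-t}f(\Pi z(s),p)\,ds,
\]
which is a weighted average of points of the compact convex set $\X$. Hence
$z(t)\in\X$, the projection is inactive, and $z(t)=z_t(x,p)$.

For a second pair $(x',p')$, put
$u(t)=\|z_t(x,p)-z_t(x',p')\|+\|p-p'\|$. Since $h$ is $K$-Lipschitz,
$u(t)\le u(0)+K\int_0^tu(s)\,ds$. Gr\"onwall's inequality gives
$u(t)\le e^{Kt}u(0)$, as claimed in Step~1.

\end{document}
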